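# Optimal Confidence Intervals for Transfer Learning under High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a source sample can shorten a confidence interval for one coefficient of a sparse generalized linear model (GLM). Following Tian and Feng (2023), similarity between source and target is measured by two $\ell_1$ distances: $h$ for the coefficients and $g$ for the nodewise regression vectors of the Fisher information. For every non-Gaussian family, and for the linear model when $h\le g$, we find the minimax length up to constants. It contains a third-order term, and it can be polynomially smaller than the usual product-of-errors bound. We then find the optimal length of intervals that must remain valid whatever $h$ is. If the response takes at least three values, the similarity of the coefficients can be certified from the data, and root-$n$ inference remains possible far beyond square-root sparsity. If the response is binary, the source is of no use, even when it has exactly the target distribution.

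## 1 Introduction

A hospital with a few hundred patients and thousands of covariates may have access to a large registry from a related population. Transfer learning uses the registry (the *source*) to improve the fit for the hospital (the *target*). Often the hospital also needs a confidence interval for the effect of one exposure, and it seldom knows how similar the two populations are. With $n$ target observations, $p$ covariates and $s$ nonzero coefficients, intervals of length $n^{-1/2}$ require $s\log p\lesssim\sqrt n$ (Cai and Guo, 2017; Cai, Guo and Ma, 2023). We ask how far a source relaxes this condition, and how much must be taken on trust.

Point estimation in this setting has been studied extensively (Bastani, 2021; Li, Cai and Li, 2022; Tian and Feng, 2023; He et al., 2024). For inference, Tian and Feng (2023) proposed transferring the inverse Fisher information along with the coefficients. They proved asymptotic normality under a list of sufficient conditions, without a lower bound. Li et al. (2024) debiased a transfer estimator using the target design, which does not exploit similarity of the Fisher information. Meng and Li (2026) proved parametric lower bounds for honest intervals with biased sources. In particular, a source with unrestricted bias cannot give a length below $n^{-1/2}$. Their bounds do not involve sparsity, and leave open when $n^{-1/2}$ is attainable in high dimensions.

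This paper makes three contributions.

1. We find the minimax length when both similarity levels are known (Theorem 1). This gives necessary and sufficient conditions for root-$n$ inference. The upper bound needs a new step, in which the source removes the bias left by nodewise regression.
2. We find the optimal length when $h$ is unknown (Theorem 2). The answer depends on whether the response is binary.
3. For non-binary responses, we give a polynomial-time interval that accepts any transfer learning estimator and remains valid when transfer fails (Theorem 3).

Several ingredients are borrowed. Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Bradic et al. (2019) improved on product-of-errors bounds for a single sample, and third-order remainders occur in Robins et al. (2008). Our certificate combines risk estimation at resolution $n^{-1/4}$ (Nickl and van de Geer, 2013) with the overdispersion score (Cox, 1983). The lower bounds build on the mixtures of Cai and Guo (2017), the hidden-direction calculation of Diakonikolas, Kane and Stewart (2017), and the non-collapsibility of logistic regression (Gail, Wieand and Piantadosi, 1984).

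Section 2 describes the setting and the algorithms. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement at the end.

## 2 Methodology

We write $a\wedge b=\min(a,b)$ and $\|v\|_{(k)}=\|v\|_2+\|v\|_1/\sqrt k$. The vector $v_{-1}$ is $v$ without its first entry. For a set $F$ of observations, $\mathbb E_F$ is the average over $F$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the family, the confidence level and the constants in Section 3.

### 2.1 Generalized linear models

Let $f_\eta(y)=\exp\{y\eta-\psi(\eta)\}$ be densities with respect to a known measure $\nu$. The family is *binary* if $\nu$ has two support points, as in logistic regression. It is *Gaussian* if $\psi$ is quadratic.

Linear predictors will lie in $[-U,U]$, and $[t]$ denotes $t$ clipped to this interval. Let $\Psi$ be the $C^2$ function that equals $\psi$ on $[-U,U]$ and satisfies $\Psi''(t)=\psi''([t])$. Put $\mu=\Psi'$. Then $\mu'$ is Lipschitz and bounded above and away from zero. Our loss is $\ell_b(x,y)=\Psi(x^Tb)-yx^Tb$.

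### 2.2 Target data, source data, and two transferring levels

We observe $n$ i.i.d. target pairs with $y\mid x\sim f_{x^T\beta}$ and, independently, $N$ i.i.d. source pairs with $y\mid x\sim f_{x^Tw}$. The two covariate distributions are unknown and may differ. Write $x=(z,u)\in\mathbb R\times\mathbb R^{p-1}$. The parameter of interest is $\theta=\beta_1$.

With $k=0$ for the target and $k=1$ for the source, the nodewise regression vectors of Tian and Feng (2023) are
$$\gamma^{(k)}=\arg\min_\gamma\ \mathbb E^{(k)}\big[\psi''(x^T\beta)(z-u^T\gamma)^2\big].$$
Let $\mathcal P(h,g)$ be the set of models that satisfy Assumption 2 below and
$$\|\beta\|_0\le s,\qquad\|\gamma^{(0)}\|_0\le s,\qquad\|w-\beta\|_1\le h,\qquad\|\gamma^{(1)}-\gamma^{(0)}\|_1\le g.$$
Either level may be infinite. Our $g$ is their $h_1$. Set
$$\lambda_0=\sqrt{\frac{\log p}{n}},\qquad\lambda_1=\sqrt{\frac{\log p}{N}},\qquad\bar h=h\wedge s\lambda_0,\qquad\bar g=g\wedge s\lambda_0.$$

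Split the target into folds $T_1,T_2,T_3$ and the source into folds $S_1,S_2,S_3$, in fixed positive proportions. Below, $A$, $A'$ and $A_\alpha$ are sufficiently large constants, chosen in that order. If a feasibility problem has solutions we take the one of least Euclidean norm, and otherwise we take zero.

### 2.3 The debiased two-step estimator

The two-step estimator of Tian and Feng (2023), with the first step run on the source alone, is
$$\hat w=\arg\min_b\ \mathbb E_{S_1}\ell_b+A\lambda_1\|b\|_1,\qquad\hat\beta^{\rm TL}=\arg\min_b\ \mathbb E_{T_1}\ell_b+A\lambda_0\|b-\hat w\|_1.$$
Replacing $\hat w$ by zero in the second program gives the target Lasso $\hat\beta^{\rm L}$.

**Algorithm 1 (debiasing).** The input is a pilot $\hat\beta$ computed from $T_1$ and $S_1$. Put $\hat\omega=\mu'(x^T\hat\beta)$.

1. If $g>s\lambda_0$, set $\tilde\gamma=0$. Otherwise let $\tilde\gamma$ minimize $\frac12\mathbb E_{S_2}\hat\omega(z-u^T\gamma)^2+A\lambda_1\|\gamma\|_1$.
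2. Let $\hat\gamma$ minimize $\frac12\mathbb E_{T_2}\hat\omega(z-u^T\gamma)^2+A\lambda_0\|\gamma-\tilde\gamma\|_1$.
3. With $\hat r=z-u^T\hat\gamma$, compute $\hat J=\mathbb E_{T_2}\hat\omega\hat rz$ and $\xi=\mathbb E_{T_2}\hat\omega\hat ru$. Output
$$\hat\theta=\hat\beta_1+\hat J^{-1}\mathbb E_{T_2}\hat r\{y-\mu(x^T\hat\beta)\}.$$

### 2.4 Removing the remaining bias with the source

The main bias of $\hat\theta$ is $\hat J^{-1}\xi^T(\beta-\hat\beta)_{-1}$. The source estimate $\hat w$ is accurate in the geometry of the source design, whereas this bias depends on the target design. The next algorithm reweights the source to imitate the target and then estimates $w$ again.

**Algorithm 2 (correction).** Let $\hat\Gamma=\mathbb E_{T_3}[\hat\omega\,u\,(0,u^T)]$, a $(p-1)\times p$ matrix.

1. Find vectors $c_i\in\mathbb R^{p-1}$, $i\in S_3$, such that, with $M=\mathbb E_{S_3}[\mu'(x^T\hat w)\,cx^T]$ and for all $v,v'$,
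$$\max_i\|c_i\|_\infty\le A\sqrt{\log(Np)},\qquad\mathbb E_{S_3}(v^Tc)^2\le A\|v\|_{(s)}^2,$$
$$|v^T(M-\hat\Gamma)v'|\le A\sqrt s\lambda_0\|v\|_{(s)}\|v'\|_{(s)}.$$
2. With $Z=\mathbb E_{S_3}c\{y-\mu(x^T\hat w)\}$, find $\check w$ such that $\|\check w-\hat w\|_{(s)}\le A'\sqrt s\lambda_1$ and, for all $v$,
$$|v^T\{Z-M(\check w-\hat w)\}|\le A'\big(\lambda_1\|v\|_1+s\lambda_1^2\|v\|_{(s)}\big).$$
3. Output $\check\theta=\hat\theta-\hat J^{-1}\xi^T(\check w-\hat\beta)_{-1}$.

When $h$ is known, we use the pilot $\hat\beta^{\rm TL}$ if $h\le s\lambda_0$ and $\hat\beta^{\rm L}$ otherwise. We run Algorithm 2 only if $h\le s\lambda_1$, and set $\check\theta=\hat\theta$ otherwise.

### 2.5 Certified confidence intervals

Define
$$P(y;t)=\{y-\psi'(t)\}^2-\psi''(t)-\frac{\psi'''(t)}{\psi''(t)}\{y-\psi'(t)\}.$$
For a binary family, $P$ vanishes on the support of $\nu$. For every other family, its mean under $f_\eta$ is of order $(\eta-t)^2$. It therefore measures the error of a pilot.

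**Algorithm 3 (certified interval).** The input is any estimator $\tilde\beta$ computed from $T_1$, $S_1$ and any further independent data.

1. Set $\hat\beta=\tilde\beta$ if $\|\tilde\beta-\hat\beta^{\rm L}\|_2\le A'\sqrt s\lambda_0$, and $\hat\beta=\hat\beta^{\rm L}$ otherwise. Run Algorithm 1.
2. Let $t$ be $x^T\hat\beta$ clipped to $[-2U,2U]$, and put $\hat\rho^2=\max\{\mathbb E_{T_2}P(y;t),0\}+n^{-1/2}+s\lambda_1^2$.
3. Output $\hat I=\hat\theta\pm A_\alpha\,\hat\rho\big(\hat\rho+\sqrt{\bar g\lambda_0}\big)$.

This algorithm does not use $h$.

## 3 Theory

**Assumption 1.** The function $\psi$ is finite on $\mathbb R$, and $\psi''>0$.

**Assumption 2.** In both samples, $a^Tx$ has sub-Gaussian norm at most $\kappa_u\|a\|_2$ for every $a$, the matrix $\mathbb Exx^T$ has smallest eigenvalue at least $\kappa_l$, and $|x^T\beta|\le U$ almost surely. In the source, $|x^Tw|\le U$ almost surely. The constants $U>0$, $\kappa_u\ge10$ and $0<\kappa_l\le1/4$ are fixed.

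**Assumption 3.** We have $N\ge n$, $\log^2p\le n$, $s\log p\log N\le n$, and $2\le s\le p^{1/2-\delta}$ for a fixed $\delta>0$.

Unlike Tian and Feng (2023), we do not require centered or coordinatewise bounded covariates. We impose no homogeneity condition on the two covariance matrices beyond the bound $g$.

Fix $\alpha\in(0,1/4)$. For $h\le H$, let $L(h,H,g)$ be the infimum of the numbers $l$ for which some interval $I$ satisfies
$$\inf_{\mathcal P(H,g)}\mathbb P(\theta\in I)\ge1-\alpha\qquad\text{and}\qquad\inf_{\mathcal P(h,g)}\mathbb P(|I|\le l)\ge1-\alpha.$$
Thus $H$ is the level we trust and $h$ is the level that holds. All results below hold under Assumptions 1–3, for sufficiently large $n$ and $p$.

### 3.1 Theory when the transferring level is known

**Theorem 1 (Minimax length).** *Let*
$$R=\bar h\lambda_0+\bar g\lambda_1+s\lambda_0\lambda_1\sqrt{\bar g\lambda_0}.$$
*For every non-Gaussian family and all $h,g\in[0,\infty]$,*
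$$L(h,h,g)\asymp N^{-1/2}+s\lambda_1^2+h\wedge\big(n^{-1/2}+R\big).$$
*For the Gaussian family, the upper bound always holds, and the lower bound holds when $h\le g$.*

**Corollary 1 (Root-$n$ inference).** *Whenever both bounds of Theorem 1 apply, $L(h,h,g)\lesssim n^{-1/2}$ if and only if $s\log p\lesssim N/\sqrt n$ and either $h\lesssim n^{-1/2}$ or*
$$\bar h\lesssim\frac1{\sqrt{\log p}},\qquad\bar g\lesssim\sqrt{\frac N{n\log p}}\ \wedge\ \frac{N\sqrt n}{s^2(\log p)^{5/2}}.$$
*Moreover, for every family, if $s\lambda_1^2+R=o(n^{-1/2})$, then $\sqrt{|T_2|\hat J}\,(\check\theta-\theta)\to\mathcal N(0,1)$ in distribution and $\hat J\Theta_{11}\to1$ in probability. Here $\Theta$ is the inverse Fisher information of the target.*

**Remark 1.** The fraction $|T_2|/n$ can be arbitrarily close to one, so the variance can be arbitrarily close to that in Theorem 5 of Tian and Feng (2023). For one source, their conditions include $n\gg s^3\log^2p$, $h\ll n^{-1/4}(\log p)^{-1/2}$ and $g\lesssim s^{-1/2}$. Corollary 1 allows $s$ to be nearly linear in $n$ and $g$ to grow polynomially.

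**Remark 2.** The last term of $R$ is a product of three errors: $\sqrt{\bar g\lambda_0}$ for the nodewise contrast, $\sqrt s\lambda_0$ for the target covariance, and $\sqrt s\lambda_1$ for the source coefficients. It arises from three undetectable associations that form a chain from $z$ to $y$.

For example, take $s=n^{0.95}$, $N=n^{1.55}$, $p=n^2$, $h=n^{-0.1}$ and $g=n^{0.2}$, and ignore logarithms. The minimax length is $n^{-0.475}$, and the third-order term alone prevents root-$n$ inference. The product of the $\ell_2$ rates for $\beta$ and $\gamma^{(0)}$ is $n^{-0.45}$. Debiasing with the target design alone gives the bound $n^{-0.325}$, and ignoring the source gives $n^{-0.05}$.

### 3.2 Theory when the transferring level is unknown

**Theorem 2 (Limits of adaptation).** *Let $h,g\in[0,\infty]$ and $\rho^2=n^{-1/2}+s\lambda_1^2+\bar h\lambda_0$.*

*(i) For a binary family,*
$$L(h,\infty,g)\asymp n^{-1/2}+\frac{s\log p}{n}.$$

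*(ii) For a family that is neither binary nor Gaussian,*
$$L(h,\infty,g)\asymp\rho\big(\rho+\sqrt{\bar g\lambda_0}\big).$$
*For the Gaussian family, the upper bound always holds, and the lower bound holds when $h\le g$.*

**Theorem 3 (Certification of any pilot).** *Suppose the family is not binary. For every model in $\mathcal P(\infty,g)$ and every input $\tilde\beta$, with probability at least $1-\alpha$, Algorithm 3 satisfies $\theta\in\hat I$ and*
$$|\hat I|\lesssim\tilde\rho\big(\tilde\rho+\sqrt{\bar g\lambda_0}\big),\qquad\tilde\rho^2=n^{-1/2}+s\lambda_1^2+\min\{\|\tilde\beta-\beta\|_2^2,\ s\lambda_0^2\}.$$
*With $\tilde\beta=\hat\beta^{\rm TL}$, it attains the rate of Theorem 2(ii) for all $h$ simultaneously.*

**Remark 3.** In Poisson regression with $h\ge g$ and $h\ge n^{-1/2}$, the rates of Theorems 1 and 2 agree, so not knowing $h$ costs only a constant. In logistic regression, the target-only rate cannot be improved, even at $h=g=0$. Hence no source detection method yields uniformly valid root-$n$ intervals for binary outcomes when $s\log p\gg\sqrt n$. This is consistent with the detection theorem of Tian and Feng (2023), which assumes a gap between useful and useless sources.

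**Remark 4.** All our lower bounds persist if the length is required to be small only on $\mathcal P(h,0)$. Similarity of the Fisher information therefore cannot be exploited unless it is assumed, in any family.

**Remark 5.** With $K$ sources of total size $N$, each satisfying our conditions, the lower bounds hold for every $K$, since the sources may be identically distributed. Using the largest source gives the upper bounds for bounded $K$. The pilot in Theorem 3 may use any number of sources, selected in any way.

## 4 Discussions

The two kinds of similarity play different roles in inference. Similarity of the Fisher information has to be assumed. Similarity of the coefficients can be verified from overdispersion, unless the response is binary.

Several questions remain. We have not determined the rate for the linear model when $g<h$, for a growing number of heterogeneous sources, or when $s\log p>n$. Algorithm 2 solves convex problems with infinitely many constraints, and we do not know whether its rate is attainable in polynomial time. Algorithm 3 relies on the known dispersion of the GLM. Finally, our intervals use $s$ and conservative constants, and we have not studied their numerical calibration.

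# Supplementary Materials: Proofs

An event holds *w.h.p.* if its probability tends to one, uniformly over the model, as $n,p\to\infty$. We write $X\lesssim_pY$ if $X/Y$ is uniformly bounded in probability. When analyzing a fold, we condition on the other data used to define the quantities involved.

For a fold $F$, let $\lambda_F$ be $\lambda_0$ in the target and $\lambda_1$ in the source. Put $\|v\|_{[F]}^2=\mathbb E_F(x^Tv)^2$, with $u$ in place of $x$ when $v\in\mathbb R^{p-1}$. Let $\epsilon=y-\mathbb E(y\mid x)$ and $\omega=\psi''(x^T\beta)$, and define
$$\Delta=\beta-\hat\beta,\qquad e=\gamma^{(0)}-\hat\gamma,\qquad r=z-u^T\gamma^{(0)},\qquad\varrho^2=\|\Delta\|_2^2+s\lambda_1^2.$$
Assumption 3 gives $s\lambda_0^2\to0$ and $\lambda_0^2\le n^{-1/2}$. Also $\|\gamma^{(k)}\|_2\lesssim1$, because $\mathbb E^{(k)}\omega(u^T\gamma^{(k)})^2\le\mathbb E^{(k)}\omega z^2$.

## S.1 Some lemmas

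**Lemma 1.** *For a fold $F$, each of the following holds w.h.p.*

*(i) Let $(a_i,b_i)_{i\in F}$ be i.i.d. pairs of vectors of dimension at most $p$, with bounded sub-Gaussian norms. For a given integer $1\le k\le|F|/\log p$ and all $v,v'$,*
$$|v^T(\mathbb E_Fab^T-\mathbb Eab^T)v'|\lesssim\sqrt k\lambda_F\|v\|_{(k)}\|v'\|_{(k)}.$$

*(ii) For all $v$, $\|v\|_2^2\lesssim\|v\|_{[F]}^2+\lambda_F^2\|v\|_1^2$.*

*(iii) For a fixed $v$, $\mathbb E_F(x^Tv)^4\lesssim\|v\|_2^4$.*

*(iv) Suppose the vectors $c_i$, of dimension at most $p$, do not depend on the responses in $F$. If each coordinate has bounded mean square over $F$ and $\max_i\|c_i\|_\infty\lesssim\sqrt{\log(|F|p)}$, then $\|\mathbb E_Fc\epsilon\|_\infty\lesssim\lambda_F$. In particular, $\|\mathbb E_Fx\epsilon\|_\infty\lesssim\lambda_F$.*

**Lemma 2.** *Let $\mathcal L$ be a differentiable convex function such that, for some $b^*$, some $d\geq 0$ and all $v$,*
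$$\mathcal L(b^*+v)-\mathcal L(b^*)-\nabla\mathcal L(b^*)^Tv\asymp\|v\|_{[F]}^2,\qquad|\nabla\mathcal L(b^*)^Tv|\lesssim\lambda_F\|v\|_1+d\|v\|_2.$$
*Suppose $b^*-b_0=b_1+b_2+b_3$, where $\|b_1\|_0\le k$, $\|b_2\|_1\le h'$ and $\|b_3\|_{[F]}\lesssim d$. Suppose also that $D^2=d^2+k\lambda_F^2+h'\lambda_F=o(1)$ and that Lemma 1(ii) holds. If $\hat b$ minimizes $\mathcal L(b)+A\lambda_F\|b-b_0\|_1$, then $v=\hat b-b^*+b_3$ satisfies*
$$\|v\|_2^2+\|v\|_{[F]}^2+\lambda_F\|v\|_1\lesssim D^2.$$

**Lemma 3.** *The following hold w.h.p.*

*(a) $\|\hat\beta^{\rm L}-\beta\|_2^2+\lambda_0\|\hat\beta^{\rm L}-\beta\|_1\lesssim s\lambda_0^2$.*

*(b) If $h\le s\lambda_0$, then $\|\hat w-w\|_2^2+\lambda_1\|\hat w-w\|_1\lesssim s\lambda_1^2+h\lambda_1$, and*
$$\|\hat\beta^{\rm TL}-\beta\|_2^2\lesssim s\lambda_1^2+h\lambda_0,\qquad\|\hat\beta^{\rm TL}-\beta\|_1\lesssim s\lambda_1+h.$$

*(c) If $\|\Delta\|_2\lesssim\sqrt s\lambda_0$, then $\|e\|_2+\|e\|_{[T_2]}\lesssim\varrho+\sqrt{\bar g\lambda_0}$ and $\lambda_1\|e\|_1\lesssim\varrho^2+\bar g\lambda_1$.*

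**Lemma 4.** *Suppose $\|\Delta\|_2\lesssim\sqrt s\lambda_0$ w.h.p. Then $\hat J=\mathbb E\omega r^2+o_p(1)$, where $\mathbb E\omega r^2\asymp1$. Also $\|\xi\|_\infty\le A\lambda_0$, $|\mathbb E_{T_2}\hat r\epsilon|\lesssim_pn^{-1/2}$, and w.h.p.*
$$\hat J(\hat\theta-\theta)=\mathbb E_{T_2}\hat r\epsilon+\xi^T\Delta_{-1}+O(\varrho^2).\tag{1}$$
*For any vector $d$ that does not depend on $T_2$,*
$$\big|\xi^Td-e^T\mathbb E_{T_2}[\hat\omega uu^T]d\big|\lesssim_p(\varrho+n^{-1/2})\|d\|_2.\tag{2}$$

**Lemma 5.** *If the family is not binary, then $\mathbb E_{f_\eta}P(y;t)\asymp(\eta-t)^2$ for $\eta,t\in[-2U,2U]$.*

The last lemma concerns mixtures. Divide the coordinates of $u$ into blocks I and II, each of size at least $p/3$. Let $v$ be $m^{-1/2}$ times the indicator of a uniformly random $m$-subset of block I. Define $v'$ independently in the same way, from an $m'$-subset of block II. Here $1\le m,m'\le s$.

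Given $(v,v')$, each observation is $(z,y,u^*)$, where
$$u^*=Wv+W'v'+(I-vv^T-v'v'^T)G.\tag{3}$$
The law of $(z,y,W,W')$ does not depend on $(v,v')$, and $G$ is an independent standard normal vector.

Let $Q$ be the law under which $(z,y)$ has the same marginal and $u^*$ is an independent standard normal vector. Let $\Lambda(z,y,W,W')$ be the likelihood ratio with respect to $Q$, and put $\Lambda'=\mathbb E_Q[\Lambda\mid z,y,W']$. Define
$$\chi_{\rm I}^2=\mathbb E_Q(\Lambda-\Lambda')^2,\qquad\chi_{\rm II}^2=\mathbb E_Q(\Lambda'-1)^2.$$
Subscripts $0$ and $1$ refer to target and source observations.

**Lemma 6.** *(a) Suppose that*
$$n\chi_{{\rm I},0}^2+N\chi_{{\rm I},1}^2\le\delta m\log p,\qquad n\chi_{{\rm II},0}^2+N\chi_{{\rm II},1}^2\le\delta m'\log p.$$
*Then the mixture law of the data is within $o(1)$ of $Q_0^{\otimes n}\otimes Q_1^{\otimes N}$ in total variation.*

*(b) Let $X$ be either $(W,W')$ or $W'$. Suppose $X\mid z\sim\mathcal N(m_z,\Sigma)$, with $\|m_z\|_2+\|\Sigma-I\|_{\rm op}\le a$ and $a$ small. Suppose $y\mid z,X\sim\mathbb Ef_{[\zeta+b_z^TX]}$, where $\|b_z\|_2\le b$ and the expectation is over a variable $\zeta$ whose law depends only on $z$. Then $\mathbb E_Q(\Lambda-1)^2\lesssim a^2+b^2$ in the first case, and $\chi_{\rm II}^2\lesssim a^2+b^2$ in the second.*

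## S.2 Proof of lemmas

### S.2.1 Proof of Lemma 1

The $k$-sparse unit vectors have a $1/4$-net of size at most $(9p)^k$, formed support by support. Bernstein's inequality and a union bound give (i) for such vectors. By Lemma 3.1 of Plan and Vershynin (2013), the set $\{\|v\|_2\le1,\ \|v\|_1\le\sqrt k\}$ lies in twice the convex hull of the $k$-sparse vectors of norm at most one. This proves (i).

For (ii), apply (i) with $a=b=x$ and $k=\lfloor c|F|/\log p\rfloor$ for a small constant $c$. Part (iii) is Chebyshev's inequality.

Given the covariates, $\log\mathbb Ee^{t\epsilon}\lesssim t^2$ for $|t|\le1$. Bernstein's inequality therefore bounds $\|\mathbb E_Fc\epsilon\|_\infty$ by a multiple of $\lambda_F+\lambda_F^2\sqrt{\log(|F|p)}$. This is $O(\lambda_F)$ because $\log^2p\le n$. The vectors $c_i=x_i$ satisfy the conditions w.h.p. ∎

### S.2.2 Proof of Lemma 2

Compare the objective at $\hat b$ and at $b^*-b_3$. We use
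$$\|b_1+b_2\|_1-\|b_1+b_2+v\|_1\le2\sqrt k\|v\|_2+2h'-\|v\|_1$$
and $\|v\|_{[F]}^2\le2\|\hat b-b^*\|_{[F]}^2+2\|b_3\|_{[F]}^2$. For large $A$, the comparison gives
$$\|v\|_{[F]}^2+\lambda_F\|v\|_1\lesssim D^2+D\|v\|_2.$$
Lemma 1(ii) now yields $\|v\|_2^2\lesssim D^2+D\|v\|_2+D^2\|v\|_2^2$. Since $D=o(1)$, we obtain $\|v\|_2\lesssim D$, and the claim follows. ∎

### S.2.3 Proof of Lemma 3

For the GLM loss, Lemma 1(iv) gives the gradient condition of Lemma 2. Part (a) is the case $b_0=0$, $b_1=\beta$. For $\hat w$, take $b_1=\beta$ and $b_2=w-\beta$. For $\hat\beta^{\rm TL}$, take
$$b_0=\hat w,\qquad b_2=\beta-w,\qquad b_3=w-\hat w,\qquad d=\|b_3\|_2.$$
Lemma 1(iii) applies to $b_3$ because it is independent of $T_1$. Adding the bounds for $v$ and $b_3$ gives (b).

For (c), the gradient at $\gamma^{(k)}$ is $-\mathbb E_F\hat\omega(z-u^T\gamma^{(k)})u$. Its fluctuation is $O(\lambda_F)$ in $\ell_\infty$, by Lemma 1(i) with $k=1$. Its mean would vanish if $\hat\omega$ were replaced by $\omega$. Since $|\hat\omega-\omega|\lesssim|x^T\Delta|$, Hölder's inequality shows that the mean has $\ell_2$ norm $O(\|\Delta\|_2)$.

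If $g\le s\lambda_0$, Lemma 2 on $S_2$ gives
$$\|\tilde\gamma-\gamma^{(1)}\|_2^2+\lambda_1\|\tilde\gamma-\gamma^{(1)}\|_1\lesssim\varrho^2+g\lambda_1.$$
Apply it again on $T_2$, with $b_2=\gamma^{(0)}-\gamma^{(1)}$ and $b_3=\gamma^{(1)}-\tilde\gamma$. Then $D^2\lesssim\varrho^2+g\lambda_0$ and $e=b_3-v$, which gives (c). If $g>s\lambda_0$, apply it on $T_2$ with $b_1=\gamma^{(0)}$, so that $D^2\lesssim\varrho^2+\bar g\lambda_0$. ∎

### S.2.4 Proof of Lemma 4

We have $\hat r=r+u^Te$, and $\|e\|_{[T_2]}=o(1)$ w.h.p. The average $\mathbb E_{T_2}\hat\omega rz$ has mean $\mathbb E\omega r^2+O(\varrho)$ and variance $O(1/n)$. This gives the claim about $\hat J$, and $\mathbb E\omega r^2\asymp1$ by Assumption 2. The bound on $\xi$ is the optimality condition for $\hat\gamma$.

The vector $\hat r$ does not depend on the responses in $T_2$, and $\mathbb E_{T_2}\hat r^2\lesssim1$ w.h.p. Hence $|\mathbb E_{T_2}\hat r\epsilon|\lesssim_pn^{-1/2}$. Next,
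$$y-\mu(x^T\hat\beta)=\epsilon+\hat\omega x^T\Delta+O\{(x^T\Delta)^2\}.$$
Multiply by $\hat r$ and average. The Cauchy–Schwarz inequality and Lemma 1(iii) give (1).

The left side of (2) equals $|\mathbb E_{T_2}\hat\omega r\,u^Td|$. This average has mean $O(\varrho\|d\|_2)$ and variance $O(\|d\|_2^2/n)$. ∎

### S.2.5 Proof of Lemma 5

Under $f_t$, the monic quadratic $P=P(\cdot\,;t)$ is orthogonal to all affine functions of $y$. It is not almost surely zero, since $\nu$ has at least three support points. Having mean zero, it has two distinct real roots.

For $\eta\ne t$, let $l(y)$ be the affine function that agrees with $e^{(\eta-t)y}$ at these roots. By strict convexity, $e^{(\eta-t)y}-l(y)$ has the same sign as $P(y)$. Therefore
$$\mathbb E_{f_\eta}P=e^{\psi(t)-\psi(\eta)}\,\mathbb E_{f_t}\big[P(y)\{e^{(\eta-t)y}-l(y)\}\big]>0.$$
At $\eta=t$, the smooth function $\mathbb E_{f_\eta}P$ and its first $\eta$-derivative vanish, and its second derivative is $\mathbb E_{f_t}P^2>0$. So its ratio to $(\eta-t)^2$ extends to a continuous positive function on a compact square. ∎

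### S.2.6 Proof of Lemma 6

(a) Expand $\Lambda=\sum_{j,k}c_{jk}(z,y)H_j(W)H_k(W')$ in orthonormal Hermite polynomials. Then $c_{00}=1$. For an independent copy $(\tilde v,\tilde v')$, the inner product of the two likelihood ratios is
$$\sum_{j,k}\mathbb E[c_{jk}^2]\,\langle v,\tilde v\rangle^j\langle v',\tilde v'\rangle^k\le1+\langle v,\tilde v\rangle\chi_{\rm I}^2+\langle v',\tilde v'\rangle\chi_{\rm II}^2.$$
Hence one plus the $\chi^2$ divergence of the mixture is at most $\mathbb Ep^{\delta O}\,\mathbb Ep^{\delta O'}$, where $O$ and $O'$ are the overlaps of the supports. Sampling without replacement is dominated by sampling with replacement for convex functions of the sum (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb Ep^{\delta O}\le(1+3mp^{\delta-1})^m\le\exp(3p^{-\delta})\to1,$$
and the same holds for $O'$.

(b) For $\eta,\eta'\in[-U,U]$,
$$\chi^2(f_\eta\|f_{\eta'})=e^{\psi(2\eta-\eta')-2\psi(\eta)+\psi(\eta')}-1\lesssim(\eta-\eta')^2.\tag{4}$$
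By (4) and joint convexity of $\chi^2$, the divergence of the law of $y\mid z,X$ from that of $y\mid z$ is at most $Cb^2(1+\|X\|_2^2)$. Let $\varphi_z$ be the density of $\mathcal N(m_z,\Sigma)$ with respect to $\mathcal N(0,I)$. One plus the quantity to be bounded is then at most
$$\mathbb E_Q\big[\varphi_z(X)^2\{1+Cb^2(1+\|X\|_2^2)\}\big].$$
Gaussian integration in at most two dimensions gives $\mathbb E_Q\varphi_z^2\le1+Ca^2$ and $\mathbb E_Q\varphi_z^2\|X\|_2^2\le C$. ∎

## S.3 Proof of theorems

### S.3.1 Upper bound in Theorem 1

By Lemma 3, the pilot of Section 2.4 satisfies, w.h.p.,
$$\varrho^2\lesssim s\lambda_1^2+\bar h\lambda_0,\qquad\|\Delta\|_1\lesssim s\lambda_1+\bar h.$$
We first prove
$$\big|\hat J(\check\theta-\theta)-\mathbb E_{T_2}\hat r\epsilon\big|\lesssim_ps\lambda_1^2+R+\sqrt{s}\lambda_1n^{-1/2}.\tag{5}$$
If $h>s\lambda_1$, this follows from (1), because $|\xi^T\Delta_{-1}|\le A\lambda_0\|\Delta\|_1\lesssim\bar h\lambda_0$. Suppose now that $h\le s\lambda_1$, so that $\|\hat w-w\|_{(s)}\lesssim\sqrt s\lambda_1$.

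*Feasibility.* Let $\Gamma=\mathbb E^{(0)}[\hat\omega\,u\,(0,u^T)]$ and $\Omega=\mathbb E^{(1)}[\mu'(x^T\hat w)xx^T]$. The vectors $c_i=\Gamma\Omega^{-1}x_i$ are sub-Gaussian. With this choice, both $M$ and $\hat\Gamma$ have mean $\Gamma$. By Lemma 1(i) with $k=s$, step 1 of Algorithm 2 is feasible w.h.p.

For the weights actually selected,
$$Z-M(w-\hat w)=\mathbb E_{S_3}c\epsilon+\mathbb E_{S_3}\big[c\cdot O\{(x^T(w-\hat w))^2\}\big].$$
The first term is $O(\lambda_1)$ in $\ell_\infty$, by Lemma 1(iv). The inner product of the second with any $v$ is $O(s\lambda_1^2\|v\|_{(s)})$, by the Cauchy–Schwarz inequality and Lemma 1(iii). So $w$ is feasible in step 2 w.h.p.

*Error in the target geometry.* Put $d=w-\check w$. Since $w$ and $\check w$ are both feasible,
$$\|d\|_{(s)}\lesssim\sqrt s\lambda_1,\qquad|e^TMd|\lesssim\lambda_1\|e\|_1+s\lambda_1^2\|e\|_{(s)}.$$
Step 1 allows us to replace $M$ by $\hat\Gamma$. Lemma 1(i) then allows us to replace $T_3$ by $T_2$ in $\hat\Gamma$. Each replacement costs $O(\sqrt s\lambda_0\|e\|_{(s)}\|d\|_{(s)})$. Using $\sqrt s\lambda_0\le1$ and Lemma 3(c),
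$$\big|e^T\mathbb E_{T_2}[\hat\omega uu^T]d_{-1}\big|\lesssim\lambda_1\|e\|_1+s\lambda_0\lambda_1\|e\|_2\lesssim\varrho^2+\bar g\lambda_1+s\lambda_0\lambda_1\sqrt{\bar g\lambda_0}.\tag{6}$$

By (1) and the definition of $\check\theta$,
$$\hat J(\check\theta-\theta)=\mathbb E_{T_2}\hat r\epsilon+\xi^T(\beta-w)_{-1}+\xi^Td_{-1}+O(\varrho^2).$$
The second term is at most $A\lambda_0h$ in absolute value. The vector $d$ does not depend on $T_2$, so (2) and (6) bound the third. This proves (5), and hence
$$L(h,h,g)\lesssim n^{-1/2}+s\lambda_1^2+R.$$

*Direct use of the source.* If $h>s\lambda_0$, then $n^{-1/2}+R\lesssim h$, and the proof is complete. Otherwise choose scalars $a_i$, $i\in S_3$, with
$$\mathbb E_{S_3}a^2\le A,\qquad\big\|\mathbb E_{S_3}[a\,\mu'(x^T\hat w)x]-(1,0,\dots,0)^T\big\|_\infty\le A\lambda_1.$$
The choice $a_i=(\Omega^{-1}x_i)_1$ shows that this is feasible w.h.p. The expansion used for (1) shows that $\hat w_1+\mathbb E_{S_3}a\{y-\mu(x^T\hat w)\}$ estimates $w_1$ with error
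$$\lesssim_pN^{-1/2}+\lambda_1\|\hat w-w\|_1+\|\hat w-w\|_2^2.$$
Since $|w_1-\theta|\le h$, Lemma 3(b) gives $L(h,h,g)\lesssim N^{-1/2}+s\lambda_1^2+h$. The shorter of the two intervals attains the stated rate. ∎

### S.3.2 Proof of Theorem 3 and the upper bounds in Theorem 2

By Lemma 3(a), $\|\hat\beta^{\rm L}-\beta\|_2\le A'\sqrt s\lambda_0/2$ w.h.p. Step 1 of Algorithm 3 then ensures
$$\|\Delta\|_2\le\min\{\|\tilde\beta-\beta\|_2,\ 2A'\sqrt s\lambda_0\}.$$
Apply (2) with $d=\Delta_{-1}$. Together with (1), the Cauchy–Schwarz inequality and Lemmas 1(iii) and 3(c), it gives
$$|\hat\theta-\theta|\lesssim_pn^{-1/2}+\varrho\big(\varrho+\sqrt{\bar g\lambda_0}\big).\tag{7}$$
This argument does not use $w$.

The clipped predictor $t$ satisfies
$$(x^T\Delta)^2-U^{-2}(x^T\Delta)^4\le(x^T\Delta)^2\wedge U^2\le(x^T\beta-t)^2\le(x^T\Delta)^2.$$
Since $\|\Delta\|_2=o(1)$, Lemma 5 shows that $\mathbb E_{T_2}P(y;t)$ has conditional mean of order $\|\Delta\|_2^2$. Its conditional variance is $O(1/n)$. Hence $\hat\rho^2\asymp\varrho^2+n^{-1/2}$ with probability at least $1-\alpha/2$. With (7), this proves both the coverage and the length bound.

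For $\tilde\beta=\hat\beta^{\rm TL}$, we have $\tilde\rho\lesssim\rho$ w.h.p. This follows from Lemma 3(b) if $h\le s\lambda_0$, and from the definition of $\tilde\rho$ otherwise. Finally, (7) with the pilot $\hat\beta^{\rm L}$ holds for every family, which gives the upper bound in Theorem 2(i). ∎

### S.3.3 Lower bounds in Theorems 1 and 2

We construct a *null* prior on $\mathcal P(h,0)$ and an *alternative* prior on $\mathcal P(H,g)$. The parameter $\theta$ is constant under each, and the two mixtures are within $1/4$ in total variation. Under the null mixture, an interval as in the definition of $L$ contains both values of $\theta$ and has length at most $l$, with probability at least $3/4-3\alpha>0$. Thus $L(h,H,g)$ is at least the distance between the two values.

Let $c$ be a small constant, and put
$$s_1=\lfloor s/2\rfloor,\qquad m_h=s_1\wedge\lfloor\bar h/\lambda_0\rfloor,\qquad m_g=s_1\wedge\lfloor\bar g/\lambda_0\rfloor.$$
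If $m_h\ge1$, then $m_h\lambda_0\asymp\bar h$. If $m_h=0$, then $\bar h\lambda_0\le n^{-1/2}$. The same holds for $g$.

Covariates are generated by (3), possibly with blocks of $u^*$ set to zero according to $z$. Such masking cannot increase total variation. The variables $W,W'$ are built from independent standard normals $V,V'$, which are independent of $z$ and conditioned on $|V|,|V'|\le2\sqrt{\log N}$. Their coefficients in all linear predictors will be $O(c\sqrt s\lambda_0)$. By Assumption 3, all the models then satisfy Assumption 2.

When bounding total variation, we remove the conditioning and clip the linear predictor to $[-U,U]$. This changes the law of the data by at most $8/N$, and makes Lemma 6 applicable. It then suffices to check the conditions of Lemma 6(a) for both priors and to compare their laws of $(z,y)$.

**Step 1: the terms $N^{-1/2}$ and $H\wedge n^{-1/2}$.** In both samples, let $z$ be a random sign and $u$ an independent standard normal vector. Let $\beta_{-1}=w_{-1}=0$, so that both nodewise vectors vanish. Compare $(\beta_1,w_1)=(0,0)$ with $(cN^{-1/2},cN^{-1/2})$ and with $(c(H\wedge n^{-1/2}),0)$. By (4), both total variation distances are $O(c)$.

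**Step 2: the chain model.** In the target, let $z$ be a random sign, let $u=u^*$, and put
$$W'=V'+\kappa'z,\qquad W=V+\kappa W',\qquad\beta=\big(-\kappa'(\tau'+\tau\kappa),\ \tau v+\tau'v'\big).$$
Then
$$x^T\beta=\tau V+(\tau'+\tau\kappa)V'.$$
So $\kappa'$ changes $\theta$ but does not change the law of $(z,y)$.

In the source, let $z\sim{\rm Bernoulli}(1/2)$, $(W,W')=(V,V')$, $u=(1-z)u^*$ and $w=(0,\sigma v+\sigma'v')$. Since $zu=0$, we have $\gamma^{(1)}=0$. In every use of this model, $\tau\tau'=\sigma\sigma'=0$. Unspecified coefficients are zero, and unspecified support sizes are one.

The Gaussian part of (3) is centered and independent of the weights, so $\gamma^{(0)}$ lies in the span of $v$ and $v'$. Write $u^T\gamma^{(0)}=aV+bW'$. The normal equations are
$$a\,\mathbb E\omega V^2+b\,\mathbb E\omega VV'=0,\qquad a\,\mathbb E\omega VV'+b\,\mathbb E\omega(V'^2+\kappa'^2)=\kappa'\,\mathbb E\omega.$$
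In $\mathbb E\omega VV'$ we may subtract from $\omega$ any function of $V$ alone or of $V'$ alone. Taking the mixed second difference of $\psi''$ gives $|\mathbb E\omega VV'|\lesssim\tau(\tau'+\tau\kappa)$. Hence $|b|\lesssim\kappa'$ and $|a|\lesssim\kappa'\tau(\tau'+\tau\kappa)$. Since $\gamma^{(0)}=av+(b-a\kappa)v'$,
$$\|\gamma^{(0)}-\gamma^{(1)}\|_1\lesssim\kappa'\big\{\sqrt{m'}+\sqrt m\,\tau(\tau'+\tau\kappa)\big\}.\tag{8}$$
Both sparsity constraints hold when $m,m'\le s_1$.

Lemma 6(b) gives
$$\chi_{{\rm I},0}^2\lesssim\tau^2+\tau'^2+\kappa^2+\kappa'^2,\qquad\chi_{{\rm II},0}^2\lesssim\kappa'^2+(\tau'+\tau\kappa)^2,\qquad\chi_{{\rm I},1}^2\lesssim\sigma^2,\qquad\chi_{{\rm II},1}^2\lesssim\sigma'^2.\tag{9}$$
Moreover, $\chi_{{\rm I},0}=0$ if $\tau=\kappa=0$.

**Step 3: the term $s\lambda_1^2$.** Use the target distribution of Step 2 for both samples, so that $w=\beta$ and $\gamma^{(1)}=\gamma^{(0)}$. Take $m'=s_1$ and $\tau'=c\sqrt{s_1}\lambda_1$. Compare $\kappa'=0$ with $\kappa'=\tau'$. In both samples, $\chi_{\rm I}=0$ and $\chi_{\rm II}^2\lesssim c^2s_1\lambda_1^2$, so Lemma 6(a) applies. The values of $\theta$ differ by $c^2s_1\lambda_1^2$.

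**Step 4: the terms involving $g$.** If $s\lambda_0\lambda_1>\sqrt{\bar g\lambda_0}$, the third-order term is at most $s\lambda_1^2$, which Step 3 covers. Otherwise it is at most $\bar g\lambda_0$. By Step 1, we may therefore assume $m_g\ge1$.

In the chain model, take $m'=m_g$, and compare $\kappa'=0$ with $\kappa'=c\sqrt{m_g}\lambda_0$.

* For the term $\bar g\lambda_1$, take $\tau'=\sigma'=c\sqrt{m_g}\lambda_1$.
* For the third-order term, when $s\lambda_0\lambda_1\le\sqrt{\bar g\lambda_0}$, take
$$m=s_1,\qquad\tau=\sigma=c\sqrt{s_1}\lambda_1,\qquad\kappa=c\sqrt{s_1}\lambda_0.$$
Then $\tau\kappa\lesssim c^2\sqrt{m_g}\lambda_0$ and $\sqrt m\,\tau^2\kappa\lesssim s\lambda_0\lambda_1\sqrt{m_g}\le\sqrt{m_g}$.

In both cases, (8) is $O(c\bar g)$ and so at most $g$. The bounds (9) verify the conditions of Lemma 6(a). The values of $\theta$ differ by $\kappa'(\tau'+\tau\kappa)$, which has the required order.

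The vectors $\beta$ and $w$ differ only in their first coordinate. If that difference exceeds $H$, decrease $\kappa'$ until it equals $H$. This proves
$$L(h,H,g)\gtrsim H\wedge\big(\bar g\lambda_1+s\lambda_0\lambda_1\sqrt{\bar g\lambda_0}\big).$$

**Step 5: the term $\bar h\lambda_0$.** By Step 1, we may assume $m_h\ge1$. Put $\tau_*=c\sqrt{m_h}\lambda_0$ and $m=m'=m_h$.

If $h\le g$, use the chain model with $\tau'=\tau_*$, and compare $\kappa'=0$ with $\kappa'=\tau_*$. Both contrasts are $O(c\bar h)$, and (9) verifies the conditions of Lemma 6(a). The values of $\theta$ differ by $\tau_*^2\asymp\bar h\lambda_0$. This argument applies to every family.

Now let the family be non-Gaussian and $g$ arbitrary. Since $\psi$ is analytic, there is an $\eta_0\in[-U/2,U/2]$ with $\psi'''(\eta_0)\ne0$. In the target, let $x=(1,u^*)$. In the source, let $(W,W')=(V,V')$ and $w=(\eta_0,0)$, and let $x$ equal $(1,u^*_{\rm I},0)$ or $(0,0,u^*_{\rm II})$ with equal probabilities.

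*Null.* In the target, take $(W,W')=(V,V')$ and $\beta=(\eta_0,\tau_*v)$. In both samples, the nodewise vector vanishes on block II, and on block I it minimizes
$$\mathbb E\,\psi''(\eta_0+\tau_*V)(1-\gamma^Tu^*_{\rm I})^2.$$
So $\gamma^{(0)}=\gamma^{(1)}$, and this vector is a multiple of $v$.

*Alternative.* In the target, take $(W,W')=(V,V'+\kappa_*)$ and $\beta=(\eta_0-\kappa_*\tau_*,\tau_*v')$, where
$$\kappa_*=-\frac{\mathbb E[V\psi''(\eta_0+\tau_*V)]}{\mathbb E\,\psi''(\eta_0+\tau_*V)}.$$
The expectations use the conditioned law of $V$. This choice gives $\mathbb E^{(0)}\omega zu=0$. In the source, $\omega$ is constant on $\{z=1\}$, so $\mathbb E^{(1)}\omega zu=0$ as well. Hence $\gamma^{(0)}=\gamma^{(1)}=0$.

A Taylor expansion gives $|\kappa_*|\asymp\tau_*$, so both priors are supported on $\mathcal P(h,0)$. They give the same laws of $(z,y)$. By Lemma 6(b), both $\chi^2$ quantities are $O(\tau_*^2)$ in the target, and they vanish in the source. Lemma 6(a) applies, and the values of $\theta$ differ by $|\kappa_*|\tau_*\asymp\bar h\lambda_0$.

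Steps 1–5 with $H=h$ prove the lower bound in Theorem 1. With $H=\infty$, they give $L(h,\infty,g)\gtrsim\rho^2$ under the conditions of Theorem 2(ii).

**Step 6: the term $\rho\sqrt{\bar g\lambda_0}$ when $H=\infty$.** We may assume $\sqrt{\bar g\lambda_0}\ge\rho$, which implies $m_g\ge1$. Let
$$\tau_*=c\max\{n^{-1/4},\ \sqrt{m_h}\lambda_0,\ \sqrt{s_1}\lambda_1\},$$
which is of order $c\rho$. The null is a chain model chosen according to which term attains the maximum.

* For the first term, all coefficients are zero.
* For the second, $m=m_h$ and $\tau=\tau_*$.
* For the third, $m=s_1$ and $\tau=\sigma=\tau_*$.

Each of these priors is supported on $\mathcal P(h,0)$. The alternative has the same $m$ and $\sigma$, together with
$$\tau=0,\qquad m'=m_g,\qquad\tau'=\tau_*,\qquad\kappa'=c\sqrt{m_g}\lambda_0.$$
It is supported on $\mathcal P(\infty,g)$ by (8). By (9), Lemma 6(a) applies to both priors.

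In the second and third cases, the laws of $(z,y)$ coincide. In the first case, the target responses have laws $f_0$ and $\mathbb Ef_{[\tau_*V]}$. In $L^2(f_0)$, uniformly for $|\eta|\le U$,
$$f_\eta/f_0=1+\eta\{y-\psi'(0)\}+O(\eta^2).$$
Since $[\tau_*V]$ is symmetric, the $\chi^2$ divergence between these two laws is $O(\tau_*^4)=O(c^4/n)$. So the mixtures are close in this case too.

The values of $\theta$ differ by $\kappa'\tau_*\asymp\rho\sqrt{\bar g\lambda_0}$. This completes the proof of Theorem 2(ii).

**Step 7: binary families.** In both samples, let $x=(1,u^*)$ and $(W,W')=(V,V')$. The nodewise vectors then coincide, and they are multiples of $v$ under both priors below. Take $m=s_1$, $\tau_*=c\sqrt{s_1}\lambda_0$, and $\eta_0$ as in Step 5. With $V$ standard normal, define $\eta_1$ by
$$\psi'(\eta_1)=\mathbb E\psi'([\eta_0+\tau_*V])=\psi'(\eta_0)+\tfrac12\psi'''(\eta_0)\tau_*^2+O(\tau_*^3).$$
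Then $|\eta_1-\eta_0|\asymp\tau_*^2$.

The null has $\beta=w=(\eta_1,0)$. The alternative has the same $w$ and $\beta=(\eta_0,\tau_*v)$. A law on two points is determined by its mean, so the laws of $(z,y)$ coincide. Lemma 6 applies, with $\chi_{{\rm I},0}^2\lesssim\tau_*^2$ and the other three quantities equal to zero. Hence $L(h,\infty,g)\gtrsim s\lambda_0^2$. Together with Step 1, this proves Theorem 2(i). ∎

### S.3.4 Proof of Corollary 1

The equivalence follows by comparing each term in Theorem 1 with $n^{-1/2}$.

For the limit law, the right side of (5) is $o(n^{-1/2})$. The difference $\mathbb E_{T_2}(\hat r-r)\epsilon$ has conditional mean zero and conditional variance $O(\|e\|_{[T_2]}^2/n)=o_p(1/n)$. The variables $r_i\epsilon_i$ are i.i.d. and centered, with bounded third moments and variance $\mathbb E\omega r^2=1/\Theta_{11}$. Lyapunov's central limit theorem and Lemma 4 complete the proof. ∎
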